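\documentclass[11pt]{article}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=0.9in]{geometry}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\tp{^\mathsf{T}}
\newcommand\one{\mathbf{1}}
\newcommand\rms[1]{\lVert#1\rVert_{\mathrm{rms}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Rounding Unit Commitment with a Logarithmic Flow Margin\\ on Every Power Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Security-constrained unit commitment couples indivisible device schedules through flow limits on every line, in every period, and under every contingency. Its convex relaxations are often nearly exact in computation, yet the classical rounding guarantees grow polynomially with the number of flow limits. We show that the true dependence on network size is logarithmic. Consider any network with $m$ lines, $T$ periods, and arbitrary nonconvex devices of size at most $P$. A deterministic algorithm turns any convexified solution into feasible device schedules of no greater cost while changing every direct current line flow by $O(P\sqrt T\log (mT))$. After any $k$ non-islanding line outages, the bound grows only by the factor $k+1$. In root mean square over the horizon, the change on every line is $O(P(\sqrt{T\log m}+\log m\log 2T))$. We construct networks on which $\Omega(P(\sqrt{T\log m}+\log m))$ is unavoidable, which determines this margin up to a factor $O(\log\log m)$ for every horizon. The proofs rest on bounds for all minors of shift factor matrices. We extend these bounds to lossy and complex networks and, under explicit smallness conditions, obtain rounding theorems for the exact alternating current equations.
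\end{abstract}

\section{Introduction}

Unit commitment (UC) chooses an operating schedule for each device in a power system. Startup decisions, minimum output levels, and minimum run times make the set of schedules of a device nonconvex. Replacing each set by its convex hull gives the relaxation behind Lagrangian decomposition and convex hull pricing (Gribik et al.\ 2007). Its usefulness depends on whether a relaxed solution can be turned into real schedules that the network can carry.

Computation suggests that it can. Brun et al.\ (2025) study the security-constrained UC model with alternating current (AC) power flow from Grid Optimization Competition Challenge~3 (GOC3). Their method alternates between continuous network problems and discrete problems at each bus, and it evaluates contingencies through direct current (DC) shift factors. On networks with up to 8,316 buses, it comes within an average of 1.33\% of a bound that discards integrality altogether. Their convergence analysis does not bound the loss from restoring integrality.

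The difficulty is that rounding errors travel. A small error at each of thousands of buses can add up on a single corridor, and on a meshed network the operator cannot choose the route that it takes. One choice of schedules must also serve all periods and all contingencies.

In this work, we ask how much spare line capacity suffices to remove the entire cost of indivisibility. The answer depends only logarithmically on the size of the network. It does not depend on the topology, the susceptances, the number of devices, or the number of contingencies.

\subsection{Literature Review}

The classical tool is the Shapley--Folkman lemma (Starr 1969), which Bertsekas et al.\ (1983) apply to UC with systemwide constraints. Vujanic et al.\ (2016) recover feasibility by tightening the coupling constraints in proportion to their number or rank. With a network, the rank can be of order $mT$, which gives a margin $O(PmT)$. General discrepancy bounds (Spencer 1985) improve this to $O(P\sqrt{mT})$. The recent resolution of the Koml\'os conjecture (Guo et al.\ 2026) gives the same order, since one device can fully load order $m$ lines in each period. Brody et al.\ (2026) report accurate relax-and-round experiments with AC constraints and leave an approximation bound for their method open.

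Lov\'asz et al.\ (1986) and Matou\v{s}ek (2013) relate rounding error to subdeterminants. The closest earlier result is that of Jiang and Reis (2022): an $M\times N$ matrix with minors bounded by one has hereditary discrepancy $O(\sqrt{\log M\log N})$, and stacking $T$ such matrices costs a factor $\sqrt T$. For DC networks, the required bound on minors can be derived from the spanning tree formula of Kassel and L\'evy (2023). For devices with two schedules, combining these results gives essentially our worst-period bound, although we know of no earlier use of this combination. It does not give our root-mean-square bound or our results for lossy and complex networks.

Our algorithm is a potential-guided walk in the manner of Levy et al.\ (2017) and Bansal et al.\ (2022). Our lower bound uses the Haar matrix, whose discrepancy is studied by Kunisky (2023) and Li and Nikolov (2024). The new step there is to realize this matrix by power flows.

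\subsection{Contributions}

Our results are as follows:
\begin{enumerate}
\item We round any convexified UC solution, at no increase in cost, with a flow margin that is logarithmic in $m$ and covers all contingencies (Theorem~\ref{thm:main}). This bounds the duality gap and shows that convex hull prices clear the market up to the same margin;
\item We prove a lower bound (Theorem~\ref{thm:lower}) that matches the root-mean-square margin up to $O(\log\log m)$, and up to a constant when $T$ is bounded or $T\ge\log m\,(\log\log m)^2$; and
\item We bound all minors of the sensitivity matrices of lossy and complex networks, and use them to round schedules under the exact AC equations (Theorems~\ref{thm:pv} and~\ref{thm:pq}).
\end{enumerate}

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:minors} describes the structure of shift factors. Section~\ref{sec:round} gives the algorithm and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:ac} treats AC power flow, and Section~\ref{sec:conc} lists what remains open. Proofs are collected in the appendix.

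\section{The Security-Constrained Unit Commitment Model}\label{sec:model}

Periods are indexed by $t\in\{1,\dots,T\}$. For $y\in\mathbb R^T$, we write $\rms{y}:=\norm{y}_2/\sqrt T$. The vector $\one_i$ is the $i$-th unit vector. Logarithms are natural, and $C$ is an absolute constant that may change between occurrences.

\subsection{Device Schedules}

Device $j$ is located at bus $i_j$. It has a nonempty compact set $\mathcal X_j\subset\mathbb R^T\times\mathbb R$ of feasible pairs $(p_j,c_j)$, consisting of an injection profile and its cost. We assume nothing else about $\mathcal X_j$, so it may encode commitment logic, ramping, and energy limits. A fixed load is a device with one feasible pair.

A \emph{mixed schedule} assigns to each device a finite list of \emph{atoms} $(p_a,c_a)\in\mathcal X_j$, with weights $\overline x_a\ge0$ that sum to one. Its injection $\overline p_j$ and its cost are the weighted averages. Every point of $\conv\mathcal X_j$ arises in this way. A \emph{rounding} selects one atom for each device. The \emph{size} of the mixed schedule is at most $P>0$ if $\norm{p_a-p_{a'}}_\infty\le P$ for all atoms $a,a'$ of a common device. A convex device needs only one atom, so it does not affect the size.

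\subsection{Power Flow and Security Constraints}

The network is connected, has $m\ge2$ lines, and has a reference bus $r$. Line $e$ runs from $u_e$ to $v_e$, with incidence vector $\chi_e:=\one_{u_e}-\one_{v_e}$ and a positive susceptance. A contingency is a set $K$ of at most $k$ lines whose removal leaves the network connected. The shift factor $F^K_{ei}$ is the DC flow on line $e\notin K$ when one unit is sent from $i$ to $r$ with the lines in $K$ removed. We add a row $F^K_{0i}:=1$, which measures the system imbalance, and define
$$f^K_{et}(p):=\sum_jF^K_{ei_j}p_{jt}.$$
We write $f^K_e(p)\in\mathbb R^T$ for the profile and omit $K$ when it is empty.

\subsection{The Complete Model}

Let $\mathcal K$ be any family of contingencies that contains the empty one. With every limit reduced by a margin $\sigma\in\mathbb R$, the problem is
\begin{equation}\tag{SCUC}\label{scuc}
\begin{aligned}
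Z^*(\sigma):=\min\quad&\sum_jc_j\\
\text{s.t.}\quad&(p_j,c_j)\in\mathcal X_j&&\forall j,\\
&|f^K_{et}(p)|\le f^{K,\max}_{et}-\sigma&&\forall K\in\mathcal K,\ e\notin K,\ t.
\end{aligned}
\end{equation}
The limit for $e=0$ is the available balancing capacity. We denote by $Z^{\mathrm{conv}}(\sigma)$ the value obtained when each $\mathcal X_j$ is replaced by its convex hull. Infeasible problems have value $+\infty$.

\section{The Structure of Shift Factors}\label{sec:minors}

We call a matrix \emph{subunimodular} if all of its minors have absolute value at most one. By multilinearity, any matrix whose columns are combinations of these columns, with coefficient vectors of $L_1$ norm at most one, is again subunimodular.

To cover losses later, we allow nonsymmetric Laplacians. A \emph{balanced network} has connected lines with weights $s_e>0$, together with arc weights $\nu_{uv}\ge0$ on ordered pairs of distinct buses, such that
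$$\sum_v\nu_{uv}=\sum_v\nu_{vu}\quad\forall u,\qquad\qquad \nu_{uv}\ge\sum_{e\text{ joins }u,v}s_e\quad\forall u\ne v.$$
Let $L$ be the matrix of the map $\theta\mapsto(\sum_v\nu_{uv}(\theta_u-\theta_v))_u$ with row and column $r$ deleted. The \emph{factor matrix} $A$ has entries $A_{ei}:=s_e\chi_e\tp L^{-1}\one_i$ and $A_{0i}:=1$, where coordinate $r$ is dropped from $\chi_e$ and $\one_i$. If $s_e$ is the susceptance and the inequalities above are equalities, then $A=F$. Proposition~\ref{prop:minors} is the only property of the network that our algorithm uses.

\begin{proposition}\label{prop:minors}
The factor matrix of every balanced network is subunimodular.
\end{proposition}

Proposition~\ref{prop:ctg}, a consequence of the usual line outage formula, shows that it suffices to control the intact network.

\begin{proposition}\label{prop:ctg}
For every $p$, contingency $K$, row $e\notin K$, and period $t$,
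$$|f^K_{et}(p)|\le|f_{et}(p)|+\sum_{l\in K}|f_{lt}(p)|.$$
\end{proposition}

\section{The Rounding Algorithm}\label{sec:round}

For a sufficiently large absolute constant $C_0$, we define the margins
$$\eta_\infty:=C_0P\sqrt{T\log m\,\log(mT)},\qquad \eta_2:=C_0P\left(\sqrt{T\log m}+\log m\,\log 2T\right).$$
Theorem~\ref{thm:main} is our main result.

\begin{theorem}\label{thm:main}
Every mixed schedule $\overline p$ of size at most $P$ has a rounding $p$ of no greater total cost such that, for all contingencies $K$ and rows $e\notin K$,
$$\norm{f^K_e(p)-f^K_e(\overline p)}_\infty\le(|K|+1)\,\eta_\infty,\qquad \rms{f^K_e(p)-f^K_e(\overline p)}\le(|K|+1)\,\eta_2.$$
It is found deterministically with polynomially many real arithmetic operations, elementary function evaluations, and singular value decompositions.
\end{theorem}

The second bound limits the increase in the time-averaged overload of each line, which is what GOC3 penalizes when periods have equal length. GOC3 spreads the imbalance over all buses. This subtracts from each flow a multiple of $f_{0t}$ with coefficient in $[-1,1]$, so the theorem then holds with $|K|+2$ in place of $|K|+1$.

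\subsection{Directions That Barely Move the Flows}

Let $B_1,\dots,B_T$ be subunimodular matrices with $M\ge2$ rows and a common set of columns. Lemma~\ref{lem:sub} shows that, for any weighting of the rows, a subspace of small codimension has little effect on them. Its second inequality bounds the coherent effect of all periods together. It saves a factor of nearly $T$ over the Cauchy--Schwarz inequality, and this saving produces $\eta_2$.

\begin{lemma}\label{lem:sub}
Suppose that the matrices $B_t$ have $N$ columns and that $\sum_{e,t}h_{et}^2\le1$. There is a subspace $\mathcal S(h)\subseteq\mathbb R^N$ of codimension at most $N/8$ in which every unit vector $z$ satisfies
$$\sum_{e,t}h_{et}^2(B_tz)_e^2\le C\min\left\{1,\frac TN\right\},\qquad \sum_e\Big(\sum_th_{et}(B_tz)_e\Big)^2\le\frac{CT\log^22T}{N}.$$
\end{lemma}

\subsection{The Walk}

Let the columns be indexed by the atoms. For weights $x$, define the errors $y_{et}:=(B_t(x-\overline x))_e$. With $\ell:=\log 2M$ and $\ell':=\log 2MT$, set
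$$\lambda:=\sqrt{\frac{\ell'}{T\ell}},\qquad \mu:=\frac1{\log 2T}\sqrt{\frac{\ell}{T\ell'}},\qquad R:=T\sqrt\ell,\qquad \rho_e:=\sqrt{R^2+\norm{y_e}_2^2}.$$
We track the two potentials
$$\Phi(x):=\sum_{e,t}\cosh(\lambda y_{et}),\qquad\Psi(x):=\sum_e\exp(\mu\rho_e).$$
With $\omega_e:=\exp(\mu\rho_e)/\Psi$, they define three weightings, each with sum of squares at most one:
$$h^{(1)}_{et}:=\sqrt{\cosh(\lambda y_{et})/\Phi},\qquad h^{(2)}_{et}:=\sqrt{\omega_e/T},\qquad h^{(3)}_{et}:=\sqrt{\omega_e}\,y_{et}/\rho_e.$$

An atom is \emph{fractional} if $0<x_a<1$, and $N$ is the current number of fractional atoms. A direction is \emph{admissible} if it is supported on these atoms, sums to zero on each device, and is orthogonal to the cost vector $(c_a)$. Algorithm~\ref{alg} applies Lemma~\ref{lem:sub} to the fractional columns only, and Proposition~\ref{prop:walk} gives its guarantee.

\begin{algorithm}[ht]
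\caption{Network Rounding}\label{alg}
Set $x:=\overline x$\;
\While{$N>4MT$}{
Move $x$ along an admissible $z\ne0$ with $B_tz=0$ for all $t$ until another weight reaches $0$ or $1$\;}
\While{$N>32$}{
Choose an admissible unit vector $z\in\mathcal S(h^{(1)})\cap\mathcal S(h^{(2)})\cap\mathcal S(h^{(3)})$ orthogonal to $x$, $\nabla\Phi(x)$, and $\nabla\Psi(x)$\;
Set $x:=x+\gamma z$ for the largest $\gamma\le1/(8T\sqrt M)$ that keeps all weights in $[0,1]$\;}
Give each undecided device its cheapest fractional atom, and \Return{$x$}
\end{algorithm}

\begin{proposition}\label{prop:walk}
Algorithm~\ref{alg} is well defined, and its second loop has $O(M^2T^3)$ iterations. It returns a rounding of no greater cost such that, for every row $e$,
$$\norm{y_e}_\infty\le C\sqrt{T\ell\ell'},\qquad\rms{y_e}\le C\big(\sqrt{T\ell}+\ell\log2T\big).$$
\end{proposition}

\subsection{Duality Gap and Prices}

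Suppose that any two profiles of a device with nonconvex $\mathcal X_j$ differ by at most $P$ in every period. Proposition~\ref{prop:gap} states that indivisibility then costs no more than a logarithmic derating of the network.

\begin{proposition}\label{prop:gap}
Let $\sigma:=(k+1)\eta_\infty$. Then
$$Z^*(-\sigma)\le Z^{\mathrm{conv}}(0)\le Z^*(0)\le Z^{\mathrm{conv}}(\sigma).$$
If each $\conv\mathcal X_j$ is a polytope and $Z^{\mathrm{conv}}(0)<\infty$, there are nodal prices and schedules such that every device maximizes its profit over $\mathcal X_j$ and no original limit is exceeded by more than $\sigma$.
\end{proposition}

\section{A Lower Bound on the Margin}\label{sec:lower}

Theorem~\ref{thm:lower} shows that no method can avoid a logarithmic margin, even if it ignores cost and contingencies.

\begin{theorem}\label{thm:lower}
For all $m\ge10$, $T\ge1$, and $P>0$, there is an instance with $m$ lines and a mixed schedule of size $P$ whose flows are all zero, but in which every choice of feasible device schedules has a line $e$ with
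$$\norm{f_e(p)}_\infty\ \ge\ \rms{f_e(p)}\ \ge\ \frac PC\left(\sqrt{T\log m}+\log m\right).$$
\end{theorem}

The ratio of $\eta_2$ to this bound is $O(\log\log m)$ if $T\le\log^2m$. It is $O(1)$ if $T$ is bounded or $T\ge\log m\,(\log\log m)^2$. In particular, the optimal root-mean-square margin is $\Theta(P\log m)$ for a fixed horizon and $\Theta(P\sqrt{T\log m})$ for a long one. The worst-period margin $\eta_\infty$ is also optimal for a fixed horizon.

\section{Rounding with AC Power Flow}\label{sec:ac}

We now suppose that the mixed schedule comes with an exact AC power flow solution in each period. We round against the linearization at these solutions and then solve the nonlinear equations by a fixed point argument.

\subsection{Lossy Networks with Regulated Voltages}

First, we hold voltage magnitudes, transformer settings, and shunt steps fixed, and we assume that reactive power is supplied locally as needed. As functions of the angle difference $\Delta_e$, the complex powers entering the two ends of line $e$ are
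$$S^{\mathrm{fr}}_e=\text{const}-W_e\exp(\mathrm i(\psi_e+\Delta_e)),\qquad S^{\mathrm{to}}_e=\text{const}-W_e\exp(\mathrm i(\psi_e-\Delta_e)).$$
Here $\psi_e\in(0,\pi/2]$ is the impedance angle. The amplitude $W_e$ is the admittance modulus times the two voltage magnitudes, divided by the tap ratio.

We assume that $|\Delta_e|<\psi_e$ at the given solutions. Then $\alpha_e:=W_e\sin(\psi_e+\Delta_e)$ and $\beta_e:=W_e\sin(\psi_e-\Delta_e)$ are positive. The Jacobian $H$ of real injections with respect to bus angles is the directed Laplacian with weight $\alpha_e$ on $(u_e,v_e)$ and weight $\beta_e$ on $(v_e,u_e)$. It has a positive left null vector $w$, the marginal delivery factors, which we scale so that $\max_iw_i=1$. In each period, define
$$s_e:=\min\{w_{u_e}\alpha_e,\ w_{v_e}\beta_e\},\qquad\kappa:=\max_eW_e/s_e,\qquad\Xi:=\sum_eW_e/s_e^2.$$
For a lossless network at a flat voltage profile, $\kappa=1$ and $\Xi$ is the total reactance. Theorem~\ref{thm:pv} gives the same margin as before, up to the factor $2\kappa$.

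\begin{theorem}\label{thm:pv}
Suppose that $4\,\Xi\,\eta_\infty\le1$ in every period. Then the rounding in Theorem~\ref{thm:main} can be chosen so that, in every period, the AC real power equations have an exact solution with the same voltage magnitudes, in which
\begin{enumerate}
\item the complex power at each end of each line changes by at most $2\kappa\eta_\infty$; and
\item the balancing injection at the reference bus changes by at most $2\kappa\eta_\infty$.
\end{enumerate}
\end{theorem}

Some bound on $\Xi$ is necessary. Take $T=1$ and a star centered at $r$, with unit voltages and identical lines having $\psi_e=\pi/4$. Each leaf has a load $P/2$ and a generator with output $0$ or $P$, at a cost equal to its output. Equal weights give zero flows and $\Xi=2m/W_e$. Every rounding has $|S_e|\ge P/2$ on each line, so total losses are at least $mP^2/(4\sqrt2W_e)\ge\Xi P^2/12$. If cost does not increase, the reference bus must supply at least this amount.

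\subsection{Complex Injections and Free Voltages}

Next, we let the profiles be complex, with size measured in modulus, and we let voltage magnitudes move. Lines are series admittances $Y_e$ whose arguments all lie within $\varphi\le\pi/4$ of a common value. The reference bus holds its voltage, has no device, and is attached by one line, so the balancing current is a line current.

Let $Y$ be the bus admittance matrix with row and column $r$ deleted. Let $\zeta$ be such that every bus has a path to $r$ with $\sum1/|Y_e|\le\zeta$, and define
$$\Gamma:=2\left(2\zeta\max_e|Y_e|\right)^{2\varphi/\pi}.$$
If all reactance-to-resistance ratios are equal, we may take $\Gamma=2$. If all are at least~3, we may take the exponent below $0.11$. Proposition~\ref{prop:complex} replaces Proposition~\ref{prop:minors} in this setting.

\begin{proposition}\label{prop:complex}
Every $n\times n$ minor of the matrix $A_{ei}:=Y_e\chi_e\tp Y^{-1}\one_i$ has modulus at most $\Gamma^n$.
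\end{proposition}

Let $\overline V$ and $\overline S$ be the given bus voltages and complex injections, in per unit. Theorem~\ref{thm:pq} uses a loading condition of the kind that Bolognani and Zampieri (2016) use to prove solvability of power flow.

\begin{theorem}\label{thm:pq}
Suppose that $384\,m\zeta\Gamma^2\eta_\infty\le1$ and that, in every period and for every $i\ne r$,
$$|\overline V_i|\ge\frac12,\qquad\sum_{u\ne r}\frac{|(Y^{-1})_{ui}|\,|\overline S_u|}{|\overline V_u|^2}\le\frac12.$$
Then there is a rounding of no greater cost for which real and reactive power balance can be met exactly at all buses $i\ne r$, with every line current changing by at most $24\Gamma\eta_\infty$ and every voltage by at most $24\zeta\Gamma\eta_\infty$. Its real injections also satisfy the bounds of Theorem~\ref{thm:main}.
\end{theorem}

\section{Conclusion}\label{sec:conc}

We have shown that a flow margin logarithmic in the size of the network removes the cost of indivisibility in security-constrained UC, and that such a margin is necessary. The results are worst-case statements with unoptimized constants. They are informative when the nonconvex devices are small relative to the line limits.

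Several gaps remain. For intermediate horizons, the root-mean-square bounds differ by up to $O(\log\log m)$. For $T$ polynomial in $m$, the worst-period bounds differ by up to $O(\sqrt{\log m})$. The AC theorems need smallness conditions that tighten as the network grows. They also start from an exact power flow solution, so they do not bound the gap of a conic relaxation.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bansal N, Laddha A, Vempala S (2022) A unified approach to discrepancy minimization. \emph{APPROX/RANDOM}.

Bertsekas D, Lauer G, Sandell N, Posbergh T (1983) Optimal short-term scheduling of large-scale power systems. \emph{IEEE Trans. Automat. Control} 28(1).

Bolognani S, Zampieri S (2016) On the existence and linear approximation of the power flow solution in power distribution networks. \emph{IEEE Trans. Power Systems} 31(1).

Brody E, Foltz C, Tsybina E, Pele\v{s} S, Regev S (2026) Fast relax-and-round unit commitment with transmission constraints. arXiv:2609.13480.

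Brun M, Lee T, Lauinger D, Chen X, Sun XA (2025) Alternating methods for large-scale AC optimal power flow with unit commitment. arXiv preprint.

Chaiken S (1982) A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM J. Algebraic Discrete Methods} 3(3).

Gribik P, Hogan W, Pope S (2007) Market-clearing electricity prices and energy uplift. Working paper, Harvard University.

Guo S, Fang EX, Lu J (2026) Vector balancing via directional total variation. Preprint.

Jiang H, Reis V (2022) A tighter relation between hereditary discrepancy and determinant lower bound. \emph{SOSA}. arXiv:2108.07945.

Kassel A, L\'evy T (2023) On the mean projection theorem for determinantal point processes. arXiv:2203.04628.

Kunisky D (2023) The discrepancy of unsatisfiable matrices and a lower bound for the Koml\'os conjecture constant. \emph{SIAM J. Discrete Math.} 37.

Levy A, Ramadas H, Rothvoss T (2017) Deterministic discrepancy minimization via the multiplicative weight update method. \emph{IPCO}.

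Li L, Nikolov A (2024) On the gap between hereditary discrepancy and the determinant lower bound. \emph{SIAM J. Discrete Math.} 38.

Lov\'asz L, Spencer J, Vesztergombi K (1986) Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7(2).

Matou\v{s}ek J (2013) The determinant bound for discrepancy is almost tight. \emph{Proc. Amer. Math. Soc.} 141(2).

Spencer J (1985) Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.} 289(2).

Starr R (1969) Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37(1).

Vujanic R, Mohajerin Esfahani P, Goulart P, Mari\'ethoz S, Morari M (2016) A decomposition method for large scale MILPs, with performance guarantees and a power system application. \emph{Automatica} 67.
\par}

\appendix
\section{Appendix: Proofs of Results}

\subsubsection*{Proof of Proposition~\ref{prop:minors}}
\begin{proof}
We use the directed matrix-tree theorem (Chaiken 1982): for any arc weights, $\det L$ is the sum, over spanning trees directed towards $r$, of the products of their arc weights. For nonnegative weights it is therefore nonnegative and nondecreasing in each weight. Balance also gives, for $\theta_r=0$,
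\begin{equation}\label{eq:energy}
\theta\tp L\theta=\frac12\sum_{u,v}\nu_{uv}(\theta_u-\theta_v)^2\ge\sum_es_e(\chi_e\tp\theta)^2.
\end{equation}
Thus $L$ has positive definite symmetric part and nonpositive off-diagonal entries. All of its principal submatrices are then nonsingular M-matrices, so they have nonnegative inverses.

\emph{Reduction to disjoint lines.} Attach $r$ to a new reference bus by a line of weight one, with both arc weights equal to one. Since the columns of a balanced Laplacian sum to zero, the row of the new line is row $0$. The other rows do not change. It therefore suffices to treat rows that are lines.

Next, replace each chosen line $e$ by a path of three lines of weight $3s_e$. Subtract $s_e$ from the two arcs between its endpoints, and give each new line two arcs of weight $3s_e$. The network remains balanced. Linear interpolation of $\theta$ along the path shows that the middle line has the same entries as $e$ on the old buses.

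It remains to prove that $|\det A_{E,S}|\le1$ whenever $E$ consists of $n$ disjoint lines avoiding $r$ and $|S|=n$. We use induction on $n$ over all balanced networks. The case $n=0$ is trivial.

\emph{Reduction to endpoints.} Let $U$ be the set of endpoints of $E$, and let $O$ contain the other buses except $r$. For $i\in O$, block elimination gives
$$(L^{-1}\one_i)_U=(L^{-1})_{UU}\,g,\qquad g:=-L_{UO}L_{OO}^{-1}\one_i\ge0.$$
The column sums of $L$ are nonnegative, so $-\one\tp L_{UO}\le\one\tp L_{OO}$, and hence $\one\tp g\le1$. On the rows $E$, column $i$ is therefore a combination of the columns in $U$ with $L_1$ norm at most one. Column $r$ is zero on these rows. By multilinearity, we may assume that $S\subseteq U$.

\emph{Case 1: $S$ contains exactly one endpoint of each line in $E$.} Orient the lines so that this endpoint is $u_e$. Let $L'$ be $L$ with row $u_e$ replaced by $s_e\chi_e\tp$ for each $e\in E$. The rows of $L'L^{-1}$ outside $S$ are rows of the identity, so $|\det A_{E,S}|=|\det L'|/\det L$. The matrix $L'$ is the reduced Laplacian in which the only arc leaving $u_e$ is $(u_e,v_e)$, with weight $s_e\le\nu_{u_ev_e}$. Hence $0\le\det L'\le\det L$.

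\emph{Case 2: $S$ contains both endpoints of some $e\in E$.} Subtract column $v_e$ from column $u_e$. The entry of the new column in row $e$ is $\pi:=s_e\chi_e\tp L^{-1}\chi_e$. Applying \eqref{eq:energy} to $\theta=L^{-1}\chi_e$ gives $0<\pi\le1$. Pivoting on this entry leaves a matrix with entries $s_l\chi_l\tp G\one_i$, where
$$G:=L^{-1}-\frac{L^{-1}\chi_e\chi_e\tp L^{-1}}{\chi_e\tp L^{-1}\chi_e}.$$
The vector $\theta=G\one_i$ satisfies $\chi_e\tp\theta=0$, and $L\theta-\one_i$ is a multiple of $\chi_e$. It is thus the response to a unit injection at $i$ in the balanced network with $u_e$ and $v_e$ identified. So $\det A_{E,S}$ is $\pm\pi$ times a minor of order $n-1$ for that network, and the induction hypothesis applies.

Since $|S|=|E|$, the two cases are exhaustive.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:ctg}}
\begin{proof}
Row $0$ does not depend on $K$. For the other rows, remove the lines in $K$ and keep the bus angles fixed. The surviving flows are unchanged, and the bus injections decrease by $\sum_{l\in K}f_{lt}(p)\chi_l$. Restoring the injections gives
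$$f^K_{et}(p)=f_{et}(p)+\sum_{l\in K}f_{lt}(p)(F^K\chi_l)_e.$$
The number $(F^K\chi_l)_e$ is a shift factor of the outaged network with reference bus $v_l$. It lies in $[-1,1]$ by Proposition~\ref{prop:minors}.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:sub}}
\begin{proof}
Let $h_t:=(h_{et})_e$ and $X_t:=\diag(h_t)B_t$. Write $\sigma_l$ for the $l$-th largest singular value. As in Matou\v{s}ek (2013) and Jiang and Reis (2022), we start from the Cauchy--Binet formula. It bounds $\sigma_l(X_t)^{2l}$ by the sum of the squared $l\times l$ minors of $X_t$, which is at most $\binom Nl\norm{h_t}_2^{2l}/l!$. Since $l!\ge(l/3)^l$,
$$\sigma_l(X_t)\le3\sqrt N\,\norm{h_t}_2/l.$$

Let $q:=\lfloor N/(16T)\rfloor$. Let $\Pi$ be the orthogonal projection onto the vectors that are orthogonal to the first $q$ right singular vectors of every $X_t$. Its range has codimension at most $N/16$, and $\sigma_l(X_t\Pi)\le\sigma_{q+l}(X_t)$. We have $q+1\ge\max\{1,N/(16T)\}$ and $\sum_t\norm{h_t}_2\le\sqrt T$. The Frobenius and nuclear norms therefore satisfy
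\begin{align*}
\sum_t\norm{X_t\Pi}_F^2&\le9N\sum_{l>q}l^{-2}\le\frac{18N}{q+1}\le288\min\{N,T\},\\
\Big\lVert\sum_tX_t\Pi\Big\rVert_*&\le3\sqrt{NT}\sum_{l=q+1}^Nl^{-1}\le3\sqrt{NT}\,(1+\log16T).
\end{align*}

Consider the vertical stack of the matrices $X_t\Pi$, and also their sum. Let $\mathcal S(h)$ consist of the vectors in the range of $\Pi$ that are orthogonal to the first $\lfloor N/32\rfloor$ right singular vectors of both. Its codimension is at most $N/8$. The remaining squared singular values of the stack are at most $32/N$ times its squared Frobenius norm. The remaining singular values of the sum are at most $32/N$ times its nuclear norm. These give the two inequalities.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:walk}}
\begin{proof}
\emph{Existence of directions.} An undecided device has at least two fractional atoms. The admissible directions therefore form a space of dimension at least $N/2-1$. In the first loop, this exceeds $MT$. In the second, the further requirements leave dimension at least $N/2-1-3N/8-3=N/8-4>0$. Both loops preserve cost, and the first preserves $y=0$.

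\emph{Length of the walk.} Since $z\perp x$, each step of the second loop increases $\norm{x}_2^2$ by $\gamma^2$. Once $N\le n$, at most $n$ weights ever change again. Hence the steps with $N\le n$ have $\sum\gamma^2\le n$. Every step either has full length or makes a weight integral, so there are $O(M^2T^3)$ steps. Splitting the range $N\le4MT$ into dyadic intervals, and treating all steps with $N\le T$ together in the first sum, gives
\begin{equation}\label{eq:length}
\sum_{\text{steps}}\gamma^2\min\{1,T/N\}\le CT\ell,\qquad\sum_{\text{steps}}\gamma^2/N\le C\ell'.
\end{equation}

\emph{The first potential.} Fix a step, use primes for the values after it, and let $\xi_{et}:=(B_tz)_e$. Entries of $B_t$ lie in $[-1,1]$, so $\gamma\norm{\xi_e}_2\le\gamma\sqrt{NT}\le1/4$. Also $\lambda\le1$, $\mu\le2$, and $R\ge1$. For $|b|\le1/2$, we have $\cosh(a+b)\le\cosh a+b\sinh a+b^2\cosh a$. The linear terms cancel because $z\perp\nabla\Phi$. By Lemma~\ref{lem:sub},
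$$\Phi'/\Phi\le1+\lambda^2\gamma^2\sum_{e,t}(h^{(1)}_{et}\xi_{et})^2\le1+C\lambda^2\gamma^2\min\{1,T/N\}.$$
By \eqref{eq:length}, the loop ends with $\log\Phi\le\log MT+C\lambda^2T\ell\le C\ell'$. Thus $|y_{et}|\le C\ell'/\lambda=C\sqrt{T\ell\ell'}$.

\emph{The second potential.} Concavity of the square root gives $\mu\rho'_e\le\mu\rho_e+a_e+b_e$, where
$$a_e:=\mu\gamma\,\frac{y_e\tp\xi_e}{\rho_e},\qquad b_e:=\frac{\mu\gamma^2\norm{\xi_e}_2^2}{2R}.$$
Here $|a_e|\le1/2$ and $0\le b_e\le1/2$. Since $\exp s\le1+s+s^2$ for $|s|\le1$, we get $\exp(a_e+b_e)\le1+a_e+2a_e^2+2b_e$. Moreover, $\sum_e\omega_ea_e=0$ because $z\perp\nabla\Psi$. We apply the second inequality of Lemma~\ref{lem:sub} to $h^{(3)}$ and the first to $h^{(2)}$, which yields
$$\frac{\Psi'}{\Psi}\le1+C\mu^2\gamma^2\,\frac{T\log^22T}{N}+C\,\frac{\mu T}{R}\,\gamma^2\min\{1,T/N\}.$$
By \eqref{eq:length}, the loop ends with
$$\mu\rho_e\le\log\Psi\le\log M+\mu R+C\mu^2T\ell'\log^22T+C\mu T^2\ell/R\le C(\ell+\mu R).$$
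Dividing by $\mu\sqrt T$ gives $\rms{y_e}\le C(\sqrt{T\ell}+\sqrt{\ell\ell'}\log2T)$. The stated bound follows from $\ell'=\ell+\log T$ and $\log^{3/2}2T\le C\sqrt T$.

\emph{The last step.} Choosing the cheapest fractional atoms does not increase cost. It changes each $y_{et}$ by at most $32$, which the constants absorb.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix one atom $a_j$ of each device $j$. For each atom $a$ of $j$, let $d_a:=p_a-p_{a_j}$, and let column $a$ of $B_t$ be column $i_j$ of $F$ multiplied by $d_{at}/P\in[-1,1]$. By Proposition~\ref{prop:minors}, each $B_t$ is subunimodular. The weights of each device sum to one, so $Py_{et}=f_{et}(p)-f_{et}(\overline p)$. Proposition~\ref{prop:walk} with $M=m+1$ proves the result for $K=\emptyset$. Proposition~\ref{prop:ctg}, applied to $p-\overline p$, and the triangle inequality prove it for all $K$.

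We choose $C_0$ large enough that the same bounds hold when Proposition~\ref{prop:walk} is applied to as many as $3T$ matrices. This allows two further families of matrices to be controlled by the same rounding, which we use for Theorems~\ref{thm:pv} and~\ref{thm:pq}.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:gap}}
\begin{proof}
The middle inequality holds because convexification is a relaxation. The first follows by rounding an optimal solution of $Z^{\mathrm{conv}}(0)$, and the last by rounding one of $Z^{\mathrm{conv}}(\sigma)$.

In the polyhedral case, the convexified problem is a linear program. Dualizing its flow limits with optimal multipliers gives a price profile $\pi_i\in\mathbb R^T$ at each bus, such that the optimal pair of device $j$ maximizes $\pi_{i_j}\tp p_j-c_j$ over $\conv\mathcal X_j$. Every atom of positive weight in a representation of this pair is then also a maximizer. We apply Theorem~\ref{thm:main} to these atoms.
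\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{The network.} Let $q:=\lfloor\log_2(m/5)\rfloor\ge1$ and $n:=2^q$. Take two paths $u_0,\dots,u_n$ and $v_0,\dots,v_n$ with $u_0=v_0=r$, and give all their lines susceptance $b$. For every dyadic interval $I=(i,i']\subseteq(0,n]$ of length at least two, add a bus $g_I$. Join it to $u_i$ and $u_{i'}$ with susceptance $1$, and to $v_{(i+i')/2}$ with susceptance $2$. This uses $5n-3$ lines, and we add pendant lines to reach $m$.

Send one unit from $g_I$ to $r$. Each line carries at most one unit, so all angles on the two paths are at most $n/b$ in absolute value. As $b\to\infty$, the three lines at $g_I$ therefore carry $1/4$, $1/4$, and $1/2$, and the lines at every other bus $g_{I'}$ carry zero.

For $l\in\{1,\dots,n\}$, let $D_l$ be the flow from $u_l$ to $u_{l-1}$ minus the flow from $v_l$ to $v_{l-1}$. By conservation, its limit is $-1/4$ if $l$ is in the left half of $I$, is $1/4$ if $l$ is in the right half, and is zero otherwise. For injection profiles $y_I\in\mathbb R^T$ at the buses $g_I$, the limit is thus
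$$D_l=\frac14\sum_{I\ni l}\pm y_I.$$
The sum has $q$ terms. By descending from $(0,n]$ and choosing one half at each level, we can choose each sign after seeing the corresponding $y_I$.

We use one of two families of devices. In both, each device has exactly two feasible profiles, the mixed schedule weights them equally, and fixed loads cancel its injections at each bus.

\emph{First family.} Place at each $g_I$ one device with profiles $0$ and $P\one$. Then $y_I=\pm(P/2)\one$. Choosing every term to be positive gives $\rms{D_l}=Pq/8$.

\emph{Second family.} Let $T'\in(T/2,T]$ be a power of two. For each column $h$ of a Hadamard matrix of order $T'$, place at each $g_I$ a device with profiles $P(\one\pm h)/2$, extended by zero to $T$ periods. By orthogonality, $\norm{y_I}_2=PT'/2\ge PT/4$ for every choice of profiles. Choose each sign so that the new term has nonnegative inner product with the sum of the earlier terms. Then $\norm{D_l}_2\ge PT\sqrt q/16$, so $\rms{D_l}\ge P\sqrt{Tq}/16$.

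One of the two lines that define $D_l$ carries at least half of these amounts. There are finitely many choices of profiles, so a sufficiently large finite $b$ loses at most another factor of two. The better family gives the bound $P\max\{q,\sqrt{Tq}\}/64$, and $q\ge(\log m)/C$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:pv}}
\begin{proof}
In each period, the rows and columns of $\diag(w)H$ sum to zero. It is therefore the Laplacian of a balanced network with line weights $s_e$. Let $L$ and $A$ be its reduced Laplacian and factor matrix. Since $0<w\le1$, the matrix $A\diag(w)$ is subunimodular. We form one additional matrix per period from it, as in the proof of Theorem~\ref{thm:main}. The resulting rounding changes the bus injections in each period by a vector $\delta p$ with $\norm{A\diag(w)\delta p}_\infty\le\eta_\infty$.

Fix a period. For an angle change $\theta$ with $\theta_r=0$, define the norm $\norm{\theta}_s:=\max_es_e|\chi_e\tp\theta|$. The real injections required by the AC equations change by $H\theta+\varepsilon(\theta)$. Taylor's theorem at both ends of each line gives
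$$\norm{\varepsilon(\theta)}_1\le\sum_eW_e(\chi_e\tp\theta)^2\le\Xi\norm{\theta}_s^2.$$
Consider the continuous map $\theta\mapsto L^{-1}\diag(w)(\delta p-\varepsilon(\theta))$, with coordinate $r$ dropped. The entries of $A\diag(w)$ lie in $[-1,1]$. If $\norm{\theta}_s\le2\eta_\infty$, the image therefore has norm at most $\eta_\infty+4\Xi\eta_\infty^2\le2\eta_\infty$. Brouwer's theorem gives a fixed point in this ball. It satisfies
$$H\theta+\varepsilon(\theta)=\delta p+\varsigma\one_r$$
for some scalar $\varsigma$, so it is an exact solution with additional balancing injection $\varsigma$.

The complex power at either end of line $e$ changes by at most $W_e|\chi_e\tp\theta|\le2\kappa\eta_\infty$. Multiplying the last display by $w\tp$ and using row $0$ gives $w_r|\varsigma|\le|w\tp\delta p|+\norm{\varepsilon(\theta)}_1\le2\eta_\infty$. Any line $e$ at $r$ has $s_e\le w_rW_e$, so $1/w_r\le\kappa$.
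\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:complex}}
\begin{proof}
A common rotation of the admittances does not change $A$. We may thus write $Y_e=|Y_e|\exp(\mathrm i\varphi_e)$ with $|\varphi_e|\le\varphi$. If $\varphi=0$, Proposition~\ref{prop:minors} applies. Otherwise, define $Y_e(z):=|Y_e|\exp(z\varphi_e/\varphi)$ on the strip $0\le\operatorname{Im}z\le\pi/4$. Let $D(z)$ be the chosen minor for these admittances. We must bound $D(\mathrm i\varphi)$.

Let $L$ be the reduced Laplacian with weights $|Y_e(z)|$. The Hermitian part of $Y(z)$ is at least $L/\sqrt2$. Hence $Y(z)$ is invertible, $D$ is analytic, and $Q:=L^{1/2}Y(z)^{-1}L^{1/2}$ has operator norm at most $\sqrt2$. We factor
$$A_{ei}(z)=\big(Y_e(z)L^{-1/2}\chi_e\big)\tp\,Q\,\big(L^{-1/2}\one_i\big).$$
The effective resistance between two buses is at most the resistance of any path between them. The squared norms of the two outer vectors are therefore at most $\exp(|\operatorname{Re}z|)\max_e|Y_e|$ and $\exp(|\operatorname{Re}z|)\zeta$, respectively. With $\Lambda:=2\zeta\max_e|Y_e|$, the Gram--Hadamard inequality gives
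$$|D(z)|\le\Lambda^{n/2}\exp(n|\operatorname{Re}z|).$$

On the strip, $|2\cosh z|\ge\exp|\operatorname{Re}z|$. Thus $D(z)/(2\cosh z)^n$ is bounded by $\Lambda^{n/2}$ throughout the strip, and by $1$ on the real axis by Proposition~\ref{prop:minors}. Hadamard's three-lines theorem bounds it at $\mathrm i\varphi$ by $(\Lambda^{n/2})^{4\varphi/\pi}$. Since $|2\cosh\mathrm i\varphi|\le2$, we obtain $|D(\mathrm i\varphi)|\le\Gamma^n$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:pq}}
\begin{proof}
Fix a period. Let $J$ be the change in current injections at the buses other than $r$. The line currents change by $AJ$ and the voltages by $U:=Y^{-1}J$. Kirchhoff's laws give
\begin{equation}\label{eq:kirch}
\norm{J}_1\le2m\norm{AJ}_\infty,\qquad\norm{U}_\infty\le\zeta\norm{AJ}_\infty.
\end{equation}
Write $^*$ for conjugation, and take products and quotients of vectors entrywise. Expanding $S=VI^*$ shows that power balance after an injection change $\delta S$ is equivalent to
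$$J+\mathcal DJ=(\delta S/\overline V)^*-(U/\overline V)^*J,\qquad\mathcal DJ:=\big(\overline S\,(Y^{-1}J)/\overline V^2\big)^*.$$
The map $\mathcal D$ is real-linear, and its $L_1$ operator norm is at most $1/2$ by the loading condition. Thus $\mathcal R:=(\mathrm{Id}+\mathcal D)^{-1}$ has norm at most $2$.

With $d_a$ as in the proof of Theorem~\ref{thm:main}, let $G$ have the column $A\mathcal R\big((d_{at}/\overline V_{i_j})^*\one_{i_j}\big)$ for each atom $a$ of device $j$. This column is a combination of columns of $A$ with $L_1$ norm at most $4P$. By Proposition~\ref{prop:complex}, the $n\times n$ minors of $G$ have modulus at most $(4P\Gamma)^n$.

A minor of $\operatorname{Re}G$ or $\operatorname{Im}G$ is, up to unit factors, an average of determinants in which some rows of $G$ are conjugated. Laplace expansion along those rows bounds each determinant by $2^n(4P\Gamma)^n$. Hence $\operatorname{Re}G/(8P\Gamma)$ and $\operatorname{Im}G/(8P\Gamma)$ are subunimodular. We pad both with a zero row and add them, for each period, to the matrices in the proof of Theorem~\ref{thm:main}. The resulting rounding satisfies
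$$\norm{A\mathcal R\big((\delta S/\overline V)^*\big)}_\infty\le8\sqrt2\,\Gamma\eta_\infty\le12\Gamma\eta_\infty.$$

Finally, consider the continuous map $J\mapsto J':=\mathcal R\big((\delta S/\overline V)^*-(U/\overline V)^*J\big)$ on the compact convex set $\norm{AJ}_\infty\le24\Gamma\eta_\infty$. By \eqref{eq:kirch}, $\norm{(U/\overline V)^*J}_1\le4m\zeta\norm{AJ}_\infty^2$. The entries of $A$ have modulus at most $\Gamma$, so
$$\norm{AJ'}_\infty\le12\Gamma\eta_\infty+8m\zeta\Gamma\,(24\Gamma\eta_\infty)^2\le24\Gamma\eta_\infty.$$
Brouwer's theorem gives a fixed point, which is an exact AC solution with the claimed current bound. The voltage bound follows from \eqref{eq:kirch}.
\end{proof}

\end{document}
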